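# A direct proof of variable selection consistency for concave errors-in-variables identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of a sparse linear system can be estimated from noisy input and output data by minimizing a log functional over a polyhedron. Fosson, Cerone, Regruto and Abdalla (2021) gave coherence conditions for the success of this method. Their proof reduces the question to a family of linear programs, whose optimal values are controlled through the proof of an earlier theorem. We give a short, self-contained proof that sums one scalar inequality over the coordinates. It keeps the same constants, and it bounds the error in the ℓ₁-norm instead of the ℓ∞-norm. A small example shows that neither the amplitude bound nor the correction term of the original analysis can be removed.

*Keywords:* Errors-in-variables models, sparse identification, concave penalties, coherence, support recovery.

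## 1. INTRODUCTION

A linear dynamical model often has many potential parameters, of which only a few are non-zero. Finding those few is called variable selection. When the input and the output are both measured with noise, the regression matrix is itself uncertain, and one speaks of an errors-in-variables (EIV) problem.

For bounded noise, a natural strategy is to minimize a sparsity promoting cost over the parameters that are compatible with the data. Rosenbaum and Tsybakov (2010) and Fosson et al. (2020) study this strategy for the ℓ₁-norm. Fosson et al. (2021) use instead the log functional considered by Candès et al. (2008). Their main result, Proposition 1, states that the conditions of Fosson et al. (2020) remain sufficient once a term $G$ is added to the noise level.

The only proof of that result known to us is the original one. It bounds the log functional from below and relaxes the constraints to a system of inequalities on the moduli of the errors. It then associates a linear program (LP) with each coordinate. For the decisive step, the positivity of the optimal values of these LPs, it refers to the proof of (Fosson et al., 2020, Theorem 2).

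Our purpose is to replace the relaxation, the LPs and the imported proof by a single inner product. No external result is needed beyond the triangle and Cauchy–Schwarz inequalities. The same argument gives Proposition 2 of Fosson et al. (2021), whose proof was omitted there.

The ingredients have precedents. The comparison of the logarithm with its chord comes from Fosson et al. (2021). The residual estimate follows (Rosenbaum and Tsybakov, 2010, Theorem 1). Testing the error against a combination of the active columns is the idea behind dual certificates, see Fuchs (2004). Our combination is a compact form of the classical diagonal dominance argument for cumulative coherence, see Tropp (2004) and (Foucart and Rauhut, 2013, Chapter 5). Our contribution is to show that this one test is enough for the concave EIV problem.

Section 2 fixes the setting, and Section 3 contains the proofs. Section 4 examines the hypotheses on an example, and Section 5 concludes.

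## 2. PROBLEM STATEMENT

Consider the system

$$y_t=\sum_{p=1}^{n_a}a_py_{t-p}+\sum_{q=1}^{n_b}b_qu_{t-q},$$

and collect its $n=n_a+n_b$ coefficients in a vector $z$. Stacking $m$ consecutive equations gives $y=Az$, where $A\in\mathbb R^{m,n}$ contains past outputs and inputs. We observe $\overline y$ and $\overline A$, whose entries differ from those of $y$ and $A$ by at most $\Delta\ge0$. Hence, for every $\theta\in\mathbb R^n$,

$$\|(\overline A\theta-\overline y)-A(\theta-z)\|_\infty\le\Delta(1+\|\theta\|_1).\tag{1}$$

As in Fosson et al. (2021), the signs of the parameters are taken as known, so that we may assume $z\in\mathbb R^n_+$. Let $S$ be the support of $z$, let $k=|S|\ge1$, and let $0<c\le z_i\le d$ for $i\in S$. For $\epsilon>0$, the estimator is defined by

$$\mathcal P_{\log}:\qquad \min_{\theta\in\mathbb R^n_+}F(\theta):=\sum_{i=1}^n\log(\theta_i+\epsilon)\quad\text{s.t.}\quad\|\overline A\theta-\overline y\|_\infty\le\Delta(1+\|\theta\|_1).\tag{2}$$

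This is problem (7) of that paper, with its $2m$ linear constraints written as one. By (1), $z$ is feasible. Replacing $F$ by the ℓ₁-norm gives the problem $\mathcal P_1$.

We spell out three conventions on which the original analysis rests.

**Amplitude.** That analysis considers solutions in $[0,d]^n$. We call *candidate* any feasible $\beta\in[0,d]^n$ with $F(\beta)\le F(z)$. Every minimizer of (2) lying in $[0,d]^n$ is a candidate, and so is every minimizer of (2) restricted to $[0,d]^n$. Section 4 shows that the result is false without the amplitude bound.

**Consistency.** The problem is *variable selection consistent* (VSC) at a threshold $\tau>0$ if these solutions satisfy $\|\beta-z\|_\infty<\tau$. For $\tau\le c/2$, this gives $S=\{i:\beta_i>\tau\}$.

**Normalization.** The original conditions are written with $A$, and the original LPs with $\overline A$. We cover both choices: $M$ denotes either matrix, and $M_i$ is its $i$-th column. As usual with coherence conditions, $\|M_j\|_2=1$; we need this only for $j\in S$. The normalization is implicit in Fosson et al. (2021). It cannot be omitted, since otherwise $A=0$, $\Delta=0$, $c=d$ would satisfy all the conditions below.

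## 3. ANALYSIS

Two constants enter the result. The first measures the noise:

$$\phi:=\sqrt m\,\Delta\,(2+kd+k_\beta d),$$

where $k_\beta$ is the number of non-zero entries of the candidate $\beta$. The second measures the gap between the logarithm and its chord:

$$G:=\sum_{i\in S}\big(h(z_i)-z_i\big),\qquad h(x):=d\,\frac{\log(1+x/\epsilon)}{\log(1+d/\epsilon)}.$$

The function $h$ is concave and increasing, with $h(0)=0$ and $h(d)=d$. Therefore

$$x\le h(x)\le d\qquad\text{for }x\in[0,d].\tag{3}$$

In the notation of Fosson et al. (2021), $h(z_i)-z_i=|g_i|/s$, so $G$ is exactly their constant. We can now state their main result, with the conclusion strengthened to the ℓ₁-norm.

**Proposition 1.** Let $\epsilon>0$ and let $\beta$ be a candidate. Suppose that $\nu\in(0,1)$ and $\psi\in(1,2)$ satisfy

$$\sum_{l\in S}|M_i^TM_l|\le\frac{1-\nu}{\psi}\qquad\text{for all }i\in S^c,\tag{4}$$

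$$\sum_{l\in S,\,l\ne i}|M_i^TM_l|\le1-\frac{1+\nu}{\psi}\qquad\text{for all }i\in S,\tag{5}$$

$$\tau\nu>\phi k\psi+G.\tag{6}$$

Then $\|\beta-z\|_1<\tau$. In particular, $\mathcal P_{\log}$ is VSC under these conditions.

If $c=d$, then $G=0$, and (4)–(6) are the conditions $\mathcal C$ for $\mathcal P_1$ recalled in (Fosson et al., 2021, Section 3).

**Proof.** Put $w=\beta-z$. The sum $\sum_ih(\theta_i)$ is an increasing affine function of $F(\theta)$, so (3) gives

$$\|\beta\|_1\le\sum_ih(\beta_i)\le\sum_ih(z_i)=\|z\|_1+G\le kd.\tag{7}$$

In particular, $\sum_iw_i\le G$.

Since $\beta$ and $z$ are feasible, $\|\overline Aw\|_\infty\le\Delta(2+\|z\|_1+\|\beta\|_1)$. By (1) and the feasibility of $\beta$, $\|Aw\|_\infty\le\Delta(2+2\|\beta\|_1)$. As $\|z\|_1\le kd$ and $\|\beta\|_1\le\min\{kd,k_\beta d\}$, both choices of $M$ give $\|Mw\|_2\le\phi$.

Now let

$$v:=\sum_{l\in S}\operatorname{sign}(w_l)\,M_l,$$

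so that $\|v\|_2\le k$. For every $i$,

$$\nu|w_i|\le w_i+\psi\,(v^TM_i)\,w_i.\tag{8}$$

Indeed:

- If $i\in S$, the term $l=i$ contributes $|w_i|$ to $(v^TM_i)w_i$. Then (5) gives $\psi(v^TM_i)w_i\ge(1+\nu)|w_i|$, while $w_i\ge-|w_i|$.
- If $i\in S^c$, then (4) gives $\psi(v^TM_i)w_i\ge-(1-\nu)|w_i|$, while $w_i=\beta_i=|w_i|$.

Summing (8) over $i$, and using the Cauchy–Schwarz inequality and (6), we obtain

$$\nu\|w\|_1\le\sum_iw_i+\psi\,v^TMw\le G+\psi k\phi<\tau\nu.\tag{9}$$

Finally, if $c=d$, then $h(z_i)=z_i$ for all $i$, so $G=0$. ∎

***Remark 1.*** The proof allows (6) to be weakened in two ways. First, $k_\beta$ enters only through $\|\beta\|_1\le k_\beta d$. By (7), it may be replaced by $\min\{k,k_\beta\}$, or simply by $k$, which makes the condition independent of $\beta$. Second, (5) and $\psi<2$ give

$$\|v\|_2^2\le\sum_{j,l\in S}|M_j^TM_l|\le k\Big(2-\frac{1+\nu}{\psi}\Big)<\frac{3k}{2}.$$

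Thus $\phi k\psi$ may be replaced by $\phi\psi\sqrt{3k/2}$, which is an improvement for $k\ge2$.

***Remark 2.*** It is enough to have $\|M_l\|_2\ge1$ for $l\in S$: one uses $M_l/\|M_l\|_2$ in the definition of $v$, and all the estimates persist. Moreover, $d$ need not equal $\|z\|_\infty$. Hence Proposition 1 applies to an arbitrary minimizer $\beta$ of (2), provided that $\phi$ and $G$ are computed with $d=\max\{\|z\|_\infty,\|\beta\|_\infty\}$.

The logarithm was used only through $h(0)=0$ and (3). This has the following consequence.

**Corollary 1.** Let $\rho$ be concave and non-decreasing on $[0,d]$, with $\rho(0)=0<\rho(d)$. Proposition 1 holds for the cost $F(\theta)=\sum_i\rho(\theta_i)$, with $G$ computed from $h=d\rho/\rho(d)$.

**Proof.** This $h$ vanishes at $0$ and satisfies (3), so the proof above applies unchanged. ∎

The choice $\rho(x)=x$ gives $G=0$ and recovers the sufficiency of $\mathcal C$ for $\mathcal P_1$. The corollary also covers the $\ell_p^p$ cost, $0<p<1$, and the minimax concave penalty of Zhang (2010), which Fosson et al. (2021) left for future work.

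We next prove their second proposition. They state it for a specific value of $\mu$, but any positive value is allowed.

**Proposition 2.** Let $\beta$ be a candidate, and let $\mu>0$, $\nu\in(0,1)$ and $\psi\in(1,2)$. Suppose that (5) holds, that $\sum_{l\in S}|M_i^TM_l|\le1/\psi$ for all $i\in S^c$, and that $\mu\nu>\phi k\psi+G$. Then

$$\sum_{i\in S}|\beta_i-z_i|<\mu.$$

**Proof.** Keep $w$ and $v$ as above. Inequality (8) still holds for $i\in S$. For $i\in S^c$, its right-hand side is non-negative, because $w_i\ge0$ and $\psi|v^TM_i|\le1$. Summing as in (9) gives $\nu\sum_{i\in S}|w_i|\le G+\psi k\phi<\mu\nu$. ∎

## 4. A NUMERICAL EXAMPLE

We now show that neither the amplitude bound nor the term $G$ can be removed from Proposition 1, even without noise.

### 4.1 The system

Take $n_a=0$, $n_b=6$, $m=5$ and $\Delta=0$, so that $\phi=0$. Choose the input whose Toeplitz regression matrix is

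$$A=\frac1{\sqrt{404}}\begin{pmatrix}1&20&1&1&1&1\\1&1&20&1&1&1\\1&1&1&20&1&1\\1&1&1&1&20&1\\-20&1&1&1&1&20\end{pmatrix}.$$

Let $z=(0,1,1,1,d,0)^T$ with $d\ge1$, and let $\tau=1/2$. All columns have unit norm. For $l\in S=\{2,3,4,5\}$ and $i\ne l$, the product $A_i^TA_l$ equals $3/404$ or $43/404$, and both are below $1/9$. Hence (4) and (5) hold with $\nu=1/5$ and $\psi=9/5$, for which their right-hand sides are $4/9$ and $3/9$.

The last five columns form a multiple of the invertible matrix $19I+\mathbf 1\mathbf 1^T$. The kernel of $A$ is therefore a line, and it is spanned by $(11.4,-1,-1,-1,-1,11.6)^T$. It follows that the feasible set of (2) is the segment joining $z$ to

$$\beta=(11.4,\,0,\,0,\,0,\,d-1,\,11.6)^T.$$

Since $F$ is strictly concave, only an endpoint can be a minimizer. Since $\beta$ has more zero entries than $z$, we have $F(\beta)-F(z)\to-\infty$ as $\epsilon\to0$. Thus, for all sufficiently small $\epsilon$, the unique minimizer is $\beta$, and it selects both inactive variables.

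### 4.2 Role of the hypotheses

For $d=1$, we have $G=0$, and (4)–(6) all hold. The minimizer over $\mathbb R^6_+$ lies outside $[0,d]^6$ and has support $S^c$. The restriction to $[0,d]^n$ in the original analysis is therefore needed for the result to be true.

For $d=12$, the minimizer lies in $[0,d]^6$. The conditions $\mathcal C$, that is, (4)–(6) with $G$ deleted, hold, yet selection fails for all small $\epsilon$. So $G$ cannot be dropped. In particular, the assertion in (Fosson et al., 2021, Corollary 1) that $\mathcal C$ suffices as $\epsilon\to0$ does not hold in general, either for the minimizers at small $\epsilon$ or for their limit.

## 5. CONCLUSION

Variable selection consistency of the log approach to EIV identification follows by summing inequality (8), with no auxiliary optimization problem and no appeal to the ℓ₁ theory. The argument yields an ℓ₁ error bound, allows a weaker noise condition, and applies to other non-decreasing concave penalties. It also needs no global optimality: it covers every feasible point of $[0,d]^n$ whose cost is at most that of the true parameters.
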